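\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\title{Majority Opinion Diffusion and Intersecting Families:\\ A Short Proof of Resilience to a Weak Attacker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each node of an $n$-node graph independently be a seed with probability $\alpha$, and let each seed be white with probability $1/2+\epsilon$ and black otherwise, where $\alpha,\epsilon\in(0,1/2)$ are constants. In every round, uncolored nodes with a colored neighbor adopt the majority color of those neighbors, with fair tie-breaking. Zehmakan proved that, for large $n$ and $\mu\ge 1/\sqrt n$, white keeps the majority with probability at least $1-\mu$ under either of two conditions: the maximum degree is at most $n/(\mathrm{polylog}(n)\log(4/\mu))$, or half of the nodes have degree at least a suitable constant times $\log(4/\mu)$.

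We give a short and elementary proof. Its main point is that any two typical seed colorings on which black wins must share many black seeds, and a family of sets with large pairwise intersections has small probability. With one further inequality, the method also removes the polylogarithmic factor.
\end{abstract}

\section{Introduction}

When the early adopters of a product lean slightly toward the correct opinion about it, one hopes that this lean survives as the opinion spreads. It need not: in a star, the center alone can decide the outcome. Zehmakan~\cite{Z} studied which networks exclude such failures under a majority rule, against attackers with different degrees of control over the early adopters.

The principal result of~\cite{Z}, and the one with the longest proof, is its Theorem~4.1 on the weak attacker. It allows an almost linear maximum degree and any number of rounds. The purpose of this paper is to prove that theorem more simply.

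\subsection{Our Contribution}

\paragraph{The model.}
Some nodes of a graph, the \emph{seeds}, start black or white. In each round, every uncolored node with a colored neighbor permanently takes the more frequent color among its colored neighbors. Ties are settled by independent fair coins. Fix $\alpha,\epsilon\in(0,1/2)$.
\begin{itemize}
\item A \emph{weak attacker} makes each node a seed independently with probability (w.p.) $\alpha$.
\item A \emph{moderate attacker} chooses any $\alpha n$ nodes as seeds.
\end{itemize}
In both cases each seed is then independently black w.p.\ $p:=1/2-\epsilon$ and white w.p.\ $q:=1/2+\epsilon$. As in the proofs of~\cite{Z}, the attacker \emph{wins at round} $t\ge1$ if at least half of the nodes colored by the end of that round are black.

\paragraph{Weak attacker.}
Theorem~\ref{weak} contains both parts of~\cite[Theorem~4.1]{Z}, under the same assumptions of large $n$ and error probability $\mu\ge1/\sqrt n$. The difficult part is the one that bounds the maximum degree $\Delta$.

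The original proof estimates the mean number of white nodes and shows concentration around it. For this it builds a modified process, bounds both the largest and the total effect of the seeds, and applies Azuma's inequality. It also needs a variance computation to discard nodes that are colored late.

We compare two winning runs instead. Two majorities overlap, so many nodes are black in both runs. For the same reason, each such non-seed has an earlier neighbor that is black in both runs. Tracing back gives many common black seeds, and a short induction bounds the probability of any family with this property. There is no modified process, no martingale, and no estimate of the mean outcome. A union bound handles the late nodes. The only outside tools are the inequalities of Markov and Hoeffding.

\paragraph{Sharper bounds.}
The method settles two points left open in~\cite{Z}. For a moderate attacker who plays $t$ rounds, with $n$ large and $1/\sqrt n\le\mu\le1/2$, it suffices that $\Delta\le(\alpha\epsilon^2n/\log(1/\mu))^{1/t}$ (Theorem~\ref{moderate}). The exponent $1/t$ was conjectured in~\cite{Z}, where $1/(2t)$ was proved. For a weak attacker, $1\le\Delta\le cn/\log(4/\mu)$ suffices for some $c=c(\alpha,\epsilon)>0$ (Proposition~\ref{sharp}). Neither result is needed for Theorem~\ref{weak}.

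\subsection{Related Work}

Alon, Feldman, Lev and Tennenholtz~\cite{AFLT} earlier introduced three analogous adversaries, for one round of diffusion and for an iterated version. Their weak adversary corresponds to the moderate attacker here. In the one-round model they showed that sublinear maximum degree protects against it. Panagiotou and Reisser~\cite{PR} disproved a conjecture from~\cite{AFLT} about the effect of iteration.

We know of no proof of Theorem~\ref{weak} other than that of~\cite{Z}. We keep three of its observations: white has a linear surplus among the seeds, non-seeds of large degree turn white, and a constant number of rounds accounts for almost all colored nodes. All three are proved below. Our argument for graphs with many large degrees is a shortened form of the one in~\cite{Z}.

The bound for intersecting families (Lemma~\ref{frankl}) is not new. It comes from Frankl's shifting and random walk method~\cite{F}; see~\cite[Lemmas~2.2 and~2.11]{FLST} for the two-family version and~\cite{ST} for more families. We prove it by induction on the ground set, in the manner of Maurey~\cite{M}. What we contribute is its connection with the diffusion process. The packing in Lemma~\ref{late} is a standard device. Appendix~\ref{app-sharp} uses Finner's inequality~\cite{Fi} to obtain a tail bound of the kind studied in~\cite{GLSS}.

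\subsection{Preliminaries}

\paragraph{Graph definitions.}
The graph $G=(V,E)$ has $n$ nodes and maximum degree $\Delta$. We write $d(\cdot,\cdot)$ for distance, and $\hat N_j(S)$ for the set of nodes within distance $j$ of a node or set $S$.

\paragraph{Model definitions.}
The seed set is $R_0$, and it contains $w_0$ white and $b_0$ black nodes. The set colored in round $j$ is $R_j=\{v:d(v,R_0)=j\}$, whatever the colors are. The \emph{parents} of $v\in R_j$, for $j\ge1$, are its neighbors in $R_{j-1}$. These are the nodes whose majority $v$ follows.

Let $x_v$ be $1$ for a white seed, $-1$ for a black seed, and $0$ otherwise. Call $v$ \emph{exposed} if $\sum_{u\sim v}x_u\le0$. A non-seed that is not exposed turns white in round~1.

\paragraph{Some inequalities.}
Hoeffding's inequality~\cite{H} concerns a sum of at most $n$ independent variables, each confined to an interval of length $\ell$. Such a sum falls short of its mean by $a>0$ or more w.p.\ at most $\exp(-2a^2/(\ell^2n))$. For both attackers, $w_0-b_0=\sum_v x_v$ has mean $2\alpha\epsilon n$, so
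\begin{equation}\label{surplus}
\Pr[w_0-b_0\le\alpha\epsilon n]\le e^{-\alpha^2\epsilon^2n/2}.
\end{equation}
For a weak attacker, Markov's inequality and $2\sqrt{pq}=\sqrt{1-4\epsilon^2}\le1-2\epsilon^2$ give
\begin{equation}\label{exposed}
\Pr[v\text{ is exposed}]\le\E\prod_{u\sim v}(p/q)^{x_u/2}
=\bigl(1-\alpha+2\alpha\sqrt{pq}\bigr)^{\deg(v)}\le e^{-2\alpha\epsilon^2\deg(v)}.
\end{equation}

\paragraph{Assumptions.}
Logarithms are natural, and ``large $n$'' means large in terms of $\alpha$ and $\epsilon$. We assume $\Delta\ge1$, since on an edgeless graph Theorem~\ref{weak} is immediate from~\eqref{surplus}.

\section{Intersecting Families}

For a family $\F$ of subsets of a finite set $S$, let $\nu(\F):=\sum_{A\in\F}p^{|A|}q^{|S\setminus A|}$.

\begin{lemma}\label{frankl}
Let $r\ge0$. If $|A\cap A'|\ge r$ for all $A,A'\in\F$, then $\nu(\F)\le(p/q)^r\le e^{-4\epsilon r}$.
\end{lemma}

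\begin{proof}
The second inequality follows from $\log\frac{1+2\epsilon}{1-2\epsilon}\ge4\epsilon$. For the first, we prove the following by induction on $|S|$, for all real $r$: if $|A\cap A'|\ge r$ whenever $A\in\F$ and $A'\in\G$, then $\nu(\F)\nu(\G)\le(p/q)^{2r}$. If $S=\emptyset$, then one family is empty or $r\le0$, and the claim holds.

Otherwise pick $s\in S$. Put $\F_0:=\{A\in\F:s\notin A\}$ and $\F_1:=\{A\setminus\{s\}:s\in A\in\F\}$, and split $\G$ in the same way. On the ground set $S\setminus\{s\}$, let $z_{ij}:=\nu(\F_i)\nu(\G_j)(q/p)^{2r}$. By induction, $z_{00},z_{01},z_{10}\le1$ and $z_{11}\le q^2/p^2$.

Thus $y:=q^2z_{00}$ and $y':=p^2z_{11}$ are both at most $q^2$, and $yy'=p^2q^2z_{01}z_{10}\le p^2q^2$. Expanding $(q^2-y)(q^2-y')\ge0$ gives $y+y'\le q^2+p^2$. Hence
\[
\nu(\F)\nu(\G)(q/p)^{2r}=y+y'+pq(z_{01}+z_{10})\le(p+q)^2=1.\qedhere
\]
\end{proof}

\section{Moderate Attacker}

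In this section the seed set is fixed. The following lemma is the core of the paper.

\begin{lemma}\label{core}
Color each seed black independently w.p.\ $p$, and white otherwise. Let $t\ge1$, $a>0$ and $D\ge2$. The probability that both
\begin{enumerate}
\item[(i)] in rounds $1$ to $t$, at least $a$ more nodes turn black than white, and
\item[(ii)] every node that turns black in these rounds has degree at most $D$
\end{enumerate}
is at most $\exp\bigl(-2\epsilon a/(\Delta D^{t-1})\bigr)$.
\end{lemma}

\begin{proof}
Let each node that has parents independently choose one of them uniformly in advance, and copy that parent in case of a tie. In a tie exactly half of the parents are black, so this rule supplies the required independent fair coins. Condition on these choices. The run is now determined by the set $A$ of black seeds.

Let $\F$ be the family of all $A$ for which (i) and (ii) hold, and take $A,A'\in\F$. Call a node \emph{doubly black} if it is black in the runs of both $A$ and $A'$. In $U:=R_1\cup\dots\cup R_t$, each run has at least $(|U|+a)/2$ black nodes. So $U$ contains at least $a$ doubly black nodes.

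\emph{Every doubly black node of $U$ has a doubly black parent.} Indeed, in each run at least half of its parents are black. These two sets of parents can be disjoint only if both runs have a tie. But then both sets contain the chosen parent.

Following doubly black parents, we join every doubly black node of $U$ to a seed in $A\cap A'$ by a path of length at most $t$. By (ii), the inner nodes of this path have degree at most $D$. At most $\Delta(1+D+\dots+D^{t-1})\le2\Delta D^{t-1}$ such paths start at any one seed. Therefore
\[
|A\cap A'|\ge\frac{a}{2\Delta D^{t-1}},
\]
and Lemma~\ref{frankl} gives the stated bound on $\nu(\F)$.
\end{proof}

\begin{theorem}\label{moderate}
A moderate attacker wins at a given round $t$ w.p.\ at most
\[
e^{-\alpha^2\epsilon^2n/2}+\exp(-2\alpha\epsilon^2n/\Delta^t).
\]
This is at most $\mu$ if $n$ is large, $1/\sqrt n\le\mu\le1/2$, and $\Delta\le(\alpha\epsilon^2n/\log(1/\mu))^{1/t}$.
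\end{theorem}

\begin{proof}
Outside the event in~\eqref{surplus}, a win implies (i) with $a=\alpha\epsilon n$. Apply Lemma~\ref{core} with $D=\Delta$, so that (ii) always holds. If $\Delta=1$, the process stops after one round, and we use $t=1$ and $D=2$ instead. Under the further hypotheses, the two terms are at most $\mu/2$ and $\mu^2\le\mu/2$.
\end{proof}

\section{Weak Attacker}

\begin{theorem}\label{weak}
There are constants $C,C'>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds for large $n$ and $1/\sqrt n\le\mu<1$. Suppose that
\begin{enumerate}
\item[(a)] $\Delta\le Cn/\bigl((\log n)^{C'}\log(4/\mu)\bigr)$, or
\item[(b)] at least half of the nodes have degree at least $d^*:=\frac{1}{2\alpha\epsilon^2}\log\frac{4}{\alpha\epsilon\mu}$.
\end{enumerate}
Then w.p.\ at least $1-\mu$ there is no round at which a weak attacker wins.
\end{theorem}

Condition (a) is the one in~\cite{Z}. The threshold $d^*$ is below the value $\frac{6}{\alpha\epsilon^2}\log\frac{12}{\alpha\epsilon\mu}$ used there, so (b) includes the original condition.

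We need one more lemma. Put $m:=\lceil4/(\alpha^2\epsilon)\rceil$ and $T:=4m$. Call a node \emph{late} if it gets its color in a round after $T$.

\begin{lemma}\label{late}
For a weak attacker, there are at least $\alpha\epsilon n/2$ late nodes w.p.\ at most $e^{-\alpha^2\epsilon n/4}$.
\end{lemma}

\begin{proof}
Fix a maximal set $Z\subseteq V$ such that the balls $\hat N_m(z)$, $z\in Z$, are pairwise disjoint and have at least $m$ nodes each. Then $|Z|\le n/m$.

If $v$ is late, then $\hat N_m(v)$ contains $m$ nodes of a shortest path from $v$ to a seed. By maximality, $d(v,z)\le2m$ for some $z\in Z$. The ball $\hat N_{2m}(z)$ contains $v$. It contains no seed, because it lies inside $\hat N_T(v)$.

So all late nodes lie in a seedless set $\hat N_{2m}(Z')$ with $Z'\subseteq Z$. A union bound over those $Z'$ with $|\hat N_{2m}(Z')|\ge\alpha\epsilon n/2$ gives probability at most $2^{n/m}(1-\alpha)^{\alpha\epsilon n/2}\le e^{-\alpha^2\epsilon n/4}$.
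\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
Assume (a), with $C:=(\alpha\epsilon^2)^T/T$ and $C':=T-1$. Let $D:=(\log n)/(\alpha\epsilon^2)$. By~\eqref{surplus}, Lemma~\ref{late} and~\eqref{exposed}, the following three statements all hold, except w.p.\ at most $e^{-\alpha^2\epsilon^2n/2}+e^{-\alpha^2\epsilon n/4}+1/n\le\mu/2$:
\begin{itemize}
\item $w_0-b_0>\alpha\epsilon n$;
\item fewer than $\alpha\epsilon n/2$ nodes are late;
\item no node of degree above $D$ is exposed.
\end{itemize}
Suppose they hold and the attacker wins at round $t$. Put $\tau:=\min(t,T)$. The first two statements give condition (i) of Lemma~\ref{core} for $\tau$ rounds, with $a=\alpha\epsilon n/2$. The third gives condition (ii).

Conditioned on $R_0$ alone, the seeds are independently black w.p.\ $p$, so Lemma~\ref{core} applies. The probability that (i) and (ii) hold for some $\tau\in\{1,\dots,T\}$ is therefore at most
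\[
T\exp\Bigl(-\frac{\alpha\epsilon^2n}{\Delta D^{T-1}}\Bigr)\le T(\mu/4)^T\le\mu/4.
\]
This proves the theorem under (a).

Now assume (b), and let $H$ be the set of nodes of degree at least $d^*$. Let $X$ count the exposed nodes in $H$. Let $Y$ count the nodes in $H$ that are not black seeds, together with the white seeds outside $H$. At least $Y-X$ nodes are white after round~1.

By~\eqref{exposed}, $\E X\le\alpha\epsilon\mu n/4$, so $X<\alpha\epsilon n/2$ except w.p.\ at most $\mu/2$. The variable $Y$ is a sum of $n$ independent indicators. Since $|H|\ge n/2$ and $1-\alpha p\ge\alpha q$,
\[
\E Y=|H|(1-\alpha p)+(n-|H|)\alpha q\ge n/2+\alpha\epsilon n.
\]
By Hoeffding's inequality, $Y>n/2+\alpha\epsilon n/2$ except w.p.\ at most $e^{-\alpha^2\epsilon^2n/2}\le\mu/2$. So w.p.\ at least $1-\mu$, more than $n/2$ nodes are white from round~1 onward.
\end{proof}

\paragraph{Tightness.}
For small $\mu$, the disjoint stars of~\cite[Appendix~E]{Z} show that the bound on $\Delta$ cannot exceed order $n/\log(1/\mu)$. The next statement reaches this order. It is proved in Appendix~\ref{app-sharp}.

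\begin{proposition}\label{sharp}
There is $c=c(\alpha,\epsilon)>0$ such that, for all $n$ and all $\mu\in(0,1)$, if $1\le\Delta\le cn/\log(4/\mu)$, then w.p.\ at least $1-\mu$ there is no round at which a weak attacker wins.
\end{proposition}

\paragraph{Ties.}
A footnote in~\cite{Z} suggests that any tie-breaking rule may replace the fair coins of the model. This cannot hold for Theorem~\ref{weak}. If all ties on a cycle go to black, the number of white nodes minus the number of black nodes after round~1 has mean
\[
n\bigl(2\epsilon(1-(1-\alpha)^3)-2\alpha^2(1-\alpha)pq\bigr)
\]
and variance $O(n)$. When $\epsilon$ is small compared with $\alpha$, the attacker then wins with probability tending to~1.

\section{Conclusion}

Resilience to the weak and moderate attackers follows from one combinatorial fact: typical winning seed colorings overlap heavily. Our constants for the weak attacker are far from optimized, and the right dependence of $c$ in Proposition~\ref{sharp} on $\alpha$ and $\epsilon$ remains to be found. The expansion theorem of~\cite{Z}, for the strong attacker, is independent of these ideas. For completeness, Appendix~\ref{app-strong} proves it in a few lines.

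\appendix

\section{Proof of Proposition~\ref{sharp}}\label{app-sharp}

We take $D$ to be a constant. Some exposed nodes may then have degree above $D$, so we bound their total degree.

Finner's inequality~\cite{Fi} applies to nonnegative functions $f_i$ of independent random variables. If each variable enters at most $k$ of the functions, where $k\ge1$, then
\[
\E\prod_i f_i\le\prod_i(\E f_i^k)^{1/k}.
\]

Let $\kappa:=\alpha\epsilon^2$. Choose a constant $D\ge2$ so large that $\theta:=\alpha\epsilon/(8D^{T-1})$ satisfies $e^{-\kappa D}\le\kappa\theta/2$. Put $\eta:=\exp(-\kappa\theta n/(2\Delta))$. Let $L$ be the sum of the degrees of the exposed nodes of degree above $D$.

For each node $v$ of degree above $D$, let $f_v:=e^{\kappa\deg(v)/\Delta}$ if $v$ is exposed, and $f_v:=1$ otherwise. Each $x_u$ enters at most $\Delta$ of these functions, and $\E f_v^\Delta\le1+e^{-\kappa D}$ by~\eqref{exposed}. Hence $\E e^{\kappa L/\Delta}\le\exp(ne^{-\kappa D}/\Delta)$, and Markov's inequality gives $\Pr[L\ge\theta n]\le\eta$.

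Fix $R_0$ and $\tau\le T$. Repeat the proof of Lemma~\ref{core} for $\tau$ rounds, with $a=\alpha\epsilon n/2$ and with (ii) replaced by $L<\theta n$. When tracing back from a doubly black node $v\in U$, stop at the first node $u\ne v$ that is a seed or has degree above $D$. Either $u\in A\cap A'$, or $u$ is a black non-seed of degree above $D$. In the latter case $u$ is exposed in the run of $A$, so its degree is counted in $L$.

Each $u$ is reached from at most $2\deg(u)D^{T-1}$ nodes $v$. Thus
\[
4D^{T-1}\theta n=a\le2D^{T-1}\bigl(\Delta|A\cap A'|+\theta n\bigr),
\]
which gives $|A\cap A'|\ge\theta n/\Delta$. By Lemma~\ref{frankl}, the probability that (i) holds and $L<\theta n$ is at most $e^{-4\epsilon\theta n/\Delta}\le\eta$.

The probabilities in~\eqref{surplus} and Lemma~\ref{late} are also at most $\eta$. Outside those two events, a win implies (i) for some $\tau\le T$, as before. So the attacker wins at some round w.p.\ at most $(T+3)\eta$. With $c:=\kappa\theta/(2(T+3))$, this is at most $(T+3)(\mu/4)^{T+3}\le\mu$. \qed

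\section{Strong Attacker}\label{app-strong}

A \emph{strong attacker} chooses both the $q\alpha n$ white seeds and the $p\alpha n$ black seeds. Let $G$ be regular, with normalized adjacency matrix $M$ and second largest absolute eigenvalue $\sigma$. Theorem~2.2 of~\cite{Z} assumes $\sigma\le\epsilon\sqrt{\alpha(1-\alpha)}$ and uses the expander mixing lemma. The standard variance argument gives it directly, with a slightly weaker hypothesis.

\begin{proposition}
If $G$ is regular and $\sigma\le\epsilon\sqrt{2\alpha(1-\alpha)}$, then a strong attacker wins at no round.
\end{proposition}

\begin{proof}
The vector $x=(x_v)$ has average $2\alpha\epsilon$, so
\[
\|Mx-2\alpha\epsilon\mathbf 1\|^2\le\sigma^2\|x-2\alpha\epsilon\mathbf 1\|^2\le\sigma^2\|x\|^2=\sigma^2\alpha n.
\]
Every exposed node contributes at least $4\alpha^2\epsilon^2$ to the left side. Hence at most $(1-\alpha)n/2$ nodes are exposed, and at least $q\alpha n+(1-\alpha)n/2>n/2$ nodes are white after round~1.
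\end{proof}

\end{document}
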